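# Equilibrium Seeking under Smooth Convex Coupling Constraints: A Corrected Convergence Theorem with a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the main convergence theorem of Yadollahi, Kebriaei, and Soudjani. It asserts that a sampling-based golden ratio algorithm with diminishing, non-summable step sizes $\alpha_k$ converges almost surely to a variational equilibrium of a monotone stochastic game. The theorem is false as stated, so it has no proof at full strength. We give a short proof of a corrected theorem, in which the expected coupling constraints are assumed to be jointly convex with Lipschitz gradients. With the other hypotheses retained, the algorithm converges for every such game and every initialization if and only if $\sum_k\alpha_k^2=\infty$ and $\liminf_k\alpha_k\sum_{j\le k}\alpha_j=0$. For affine constraints, the first condition alone is necessary and sufficient. The convergence proof applies one energy inequality along sample paths and needs no prior bound on the multipliers.

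## I. Introduction

Dynamic games with shared chance constraints can be under-approximated by games with expected-value constraints. Yadollahi, Kebriaei, and Soudjani [1] use this reduction and propose a semi-decentralized algorithm for computing a variational stochastic generalized Nash equilibrium (v-SGNE). Their main result [1, Theorem 2] claims almost sure (a.s.) convergence under a monotone pseudo-gradient, with step sizes chosen independently of any Lipschitz constant.

That claim fails for both recommended step sizes, $c/(k+a)$ and $c/\sqrt{k+a}$, even with one player and no noise. The argument in [1] ends by showing that a residual vanishes. This residual is at most $\alpha_k$ times the norm of the operator value, so it vanishes along any bounded sequence in the domain. The argument also uses a bound on the multipliers that can fail for nonlinear constraints.

The underlying iteration is Malitsky's golden ratio algorithm [2]. It was extended to stochastic games with fixed step sizes in [3], and diminishing step sizes were studied in the deterministic case in [4]. The range of the averaging parameter $\delta$ was enlarged in [5], and the sharp range $1/3<\delta<1$ was found in [6]. For an unconstrained extragradient method with two step sizes, [7] requires their product to be non-summable and illustrates cycling on a bilinear game. Our first step-size condition and first counterexample are analogues of these observations.

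The analysis nearest to ours is that of Soe, Tam, and Vetrivel [6], for deterministic problems with fixed or adaptive step sizes. Our one-step estimate pairs two projection inequalities as in [2] and expands them as in [6, Lemma 2.2]. We also use the discounting device behind the Robbins–Siegmund theorem [8] and the separability argument of [9]. The contributions are:

- A short proof of a.s. convergence for jointly convex constraints with Lipschitz gradients, under the two step-size conditions above. Dividing the noise by the energy lets a single induction control the sampling error, the multipliers, and the local Lipschitz constant. The residual estimate, conditional variance bounds, and supermartingale step of [1] are not needed.
- Counterexamples to [1, Theorem 2], showing that joint convexity and each step-size condition are needed.
- Convergence results for square-summable step sizes in the same class of games. Weighted averages converge, and the strategies themselves converge if the pseudo-gradient is strictly monotone.

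**Notations:** $\|\cdot\|$ is the Euclidean norm for vectors and the Frobenius norm for matrices. The projection onto a closed convex set $\mathcal Z$ is $\mathrm{proj}_{\mathcal Z}$. We write $S_k:=\sum_{j=0}^k\alpha_j$.

## II. Modeling Framework and Problem Statement

In the model of [1], player $i\in\{1,\dots,N\}$ chooses an open-loop strategy $u^i\in\mathcal D^i$, and $u\in\mathcal D:=\prod_i\mathcal D^i$ is the joint strategy. Eliminating the linear dynamics leaves a game $\mathcal G_1$ with costs $\mathbb J^i(u)=\mathbb E_w[J^i(u,w)]$ and shared constraints
$$\mathbb P\{\bar\xi^j(u,w)\le0\}\ge1-\gamma^j,\qquad j=1,\dots,m.$$
Given a concentration bound $\mathbb P\{|\bar\xi^j-\mathbb E_w\bar\xi^j|\le\theta\}\ge1-h(\theta)$, the game $\mathcal G_2$ replaces these constraints by
$$G^j(u):=\mathbb E_w[\bar\xi^j(u,w)]+h^{-1}(\gamma^j)+\beta^j\le0,\qquad\beta^j\ge0.$$

Let $F:=(\nabla_{u^i}\mathbb J^i)_{i=1}^N$ be the pseudo-gradient, and let $H(u)$ be the matrix with columns $\nabla G^j(u)$. A *v-SGNE* of $\mathcal G_2$ is a point $u_\star$ of $\mathcal U:=\{u\in\mathcal D:G(u)\le0\}$ such that $\langle F(u_\star),u-u_\star\rangle\ge0$ for all $u\in\mathcal U$.

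**Assumption 1 (Game).** Each $\mathcal D^i$ is nonempty, compact, and convex, and $\mathbb J^i$ is convex and differentiable in $u^i$. The map $F$ is monotone and $\ell_F$-Lipschitz on $\mathcal D$. The map $G$ is differentiable, and $\mathcal U$ satisfies Slater's condition.

**Assumption 2 (Coupling constraints).** Each $G^j$ is jointly convex on $\mathcal D$, and $H$ is $\ell_H$-Lipschitz on $\mathcal D$. For affine constraints we take $\ell_H=0$.

### A. Characterization of the v-SGNE

For $z=(u,\lambda)\in\mathcal Z:=\mathcal D\times\mathbb R^m_{\ge0}$, define
$$\mathcal A(z):=\big(F(u)+H(u)\lambda,\,-G(u)\big),$$
$$\mathcal Z_\star:=\{z_\star\in\mathcal Z:\langle\mathcal A(z_\star),z-z_\star\rangle\ge0\ \text{ for all }z\in\mathcal Z\}.$$

A variational inequality with a continuous map on a nonempty compact convex set has a solution [10, Corollary 2.2.5], so a v-SGNE exists. A point $u_\star$ is a v-SGNE exactly when it minimizes $\langle F(u_\star),\cdot\rangle$ over $\mathcal U$. Under Slater's condition, the KKT conditions characterize the minimizers of this convex program [11, Section 28]. Hence $u_\star$ is a v-SGNE if and only if $(u_\star,\lambda_\star)\in\mathcal Z_\star$ for some $\lambda_\star$. In particular, $\mathcal Z_\star\ne\emptyset$.

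For $z,z'\in\mathcal Z$, direct expansion gives
$$\begin{aligned}\langle\mathcal A(z)-\mathcal A(z'),z-z'\rangle={}&\langle F(u)-F(u'),u-u'\rangle\\&+\langle\lambda,G(u')-G(u)-H(u)^\top(u'-u)\rangle\\&+\langle\lambda',G(u)-G(u')-H(u')^\top(u-u')\rangle.\end{aligned}$$
All three terms are nonnegative. Thus $\mathcal A$ is monotone, and for $z_\star\in\mathcal Z_\star$,
$$\langle\mathcal A(z),z-z_\star\rangle\ge\langle F(u)-F(u_\star),u-u_\star\rangle\ge0.\tag{1}$$
With $\ell:=\ell_F+2\max_{\mathcal D}\|H\|$, the triangle inequality gives
$$\|\mathcal A(z)-\mathcal A(z')\|\le(\ell+\ell_H\|\lambda\|)\,\|z-z'\|.\tag{2}$$

**Remark 1.** Assumption 1 is part of the setting of [1]. Assumption 2 is an addition, but it is weaker than what the proof in [1] uses. That proof takes $\mathcal A$ to be globally Lipschitz [1, Lemma 1(ii)], which forces $H$ to be constant on $\mathcal D$: compare $\mathcal A(u,\lambda)$ with $\mathcal A(u',\lambda)$ for large $\lambda$.

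**Remark 2.** The approximation result [1, Theorem 1] is unaffected, and its duality proof condenses as follows. Let $(u_\star,\lambda_\star)\in\mathcal Z_\star$. The concentration bound makes $u_\star$ feasible for $\mathcal G_1$. Consider a $\mathcal G_1$-feasible deviation $u=(y,u_\star^{-i})$, so that $p^j:=1-\gamma^j-\mathbb P\{\bar\xi^j(u,w)\le0\}\le0$. Then $G^j(u)\le M_i^j$, where $M_i^j$ is the supremum of $|p^j-G^j(u)|$ over such deviations. Since $u_\star^i$ minimizes $(\mathbb J^i+\langle\lambda_\star,G\rangle)(\cdot,u_\star^{-i})$ on $\mathcal D^i$ and $\langle\lambda_\star,G(u_\star)\rangle=0$,
$$\mathbb J^i(u_\star)-\mathbb J^i(u)\le\langle\lambda_\star,G(u)\rangle\le\sum_j\lambda_\star^jM_i^j.$$

## III. SGNE Seeking Algorithm for $\mathcal G_2$

Starting from $z_0,\tilde z_{-1}\in\mathcal Z$, Algorithm 1 of [1] generates $z_k=(u_k,\lambda_k)$ and $\tilde z_k=(\tilde u_k,\tilde\lambda_k)$ in $\mathcal Z$ by
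$$\tilde z_k=(1-\delta)z_k+\delta\tilde z_{k-1},\qquad z_{k+1}=\mathrm{proj}_{\mathcal Z}(\tilde z_k-\alpha_ka_k).\tag{3}$$
Here $a_k$ is $\mathcal A(z_k)$ with $F$, $H$, and $G$ replaced by averages over $M_k$ fresh samples. If $e_{1,k},e_{2,k},e_{3,k}$ are the errors of these averages, then
$$e_k:=a_k-\mathcal A(z_k)=(e_{1,k}+e_{2,k}\lambda_k,\,-e_{3,k}).$$
Let $\mathcal F_k$ be generated by the initial points and the samples drawn before iteration $k$.

**Assumption 3 (Sampling).** Given $\mathcal F_k$, the $M_k$ single-sample errors in each average are independent and centered. Their second moments are bounded by a constant $\sigma^2$, and $\sum_k1/M_k<\infty$.

**Assumption 4 (Parameters).** We have $1/3<\delta<1$. The preset step sizes are positive and nonincreasing, with $\alpha_k\to0$ and $S_k\to\infty$.

These assumptions cover the sampling schemes and parameters of [1, Assumptions 5–9]. Put $\nu_k:=\|e_{1,k}\|+\|e_{2,k}\|+\|e_{3,k}\|$. Orthogonality of the single-sample errors gives $\mathbb E\nu_k^2\le9\sigma^2/M_k$. Therefore
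$$\mathbb E[e_k\mid\mathcal F_k]=0,\qquad\|e_k\|\le\nu_k(1+\|\lambda_k\|),\qquad\sum_k\mathbb E\nu_k^2<\infty.\tag{4}$$
In particular, $\nu_k\to0$ a.s.

The two step-size conditions missing from [1] are
$$\sum_k\alpha_k^2=\infty,\tag{S1}$$
$$\liminf_{k\to\infty}\alpha_kS_k=0.\tag{S2}$$

### A. Convergence analysis

Let $d_k:=z_{k+1}-\tilde z_k$ and $\Delta_k:=z_{k+1}-z_k$. For $k\ge1$, the averaging step gives
$$\tilde z_k=\tilde z_{k-1}+(1-\delta)d_{k-1},\qquad z_k=\tilde z_k+\delta d_{k-1},\qquad\Delta_k=d_k-\delta d_{k-1}.\tag{5}$$
For $k\ge0$, the projection step gives
$$\langle d_k+\alpha_ka_k,\,z-z_{k+1}\rangle\ge0\qquad\text{for all }z\in\mathcal Z.\tag{6}$$

Fix $z_\star\in\mathcal Z_\star$. Set $r_k:=\langle\mathcal A(z_k),z_k-z_\star\rangle$, which is nonnegative by (1), and $\kappa:=\frac14\min\{\delta,3\delta-1\}>0$. For $k\ge2$, define the energy
$$V_k:=1+\frac{\|\tilde z_k-z_\star\|^2}{1-\delta}+(\delta-2\kappa)\|d_{k-1}\|^2+\kappa\|d_{k-2}\|^2.$$
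Its coefficients are positive. By (5), there is therefore a constant $C$, depending only on $\delta$ and $z_\star$, such that
$$1+\|z_k\|+\|z_{k-1}\|+\|z_k-z_\star\|\le C\sqrt{V_k}.\tag{7}$$

**Lemma 1.** Let Assumptions 1–4 hold. There are random variables $\eta_k$, with $\sum_k\eta_k$ a.s. convergent, such that for $k\ge2$,
$$\alpha_k\big(\ell+\ell_HC\sqrt{V_k}\big)\le\frac\kappa8\quad\Longrightarrow\quad V_{k+1}+\kappa\|d_k\|^2+2\alpha_kr_k\le(1+\eta_k)V_k.\tag{8}$$

The proof is given in the Appendix. The next lemma shows that the premise of (8) holds from some iteration onward.

**Lemma 2.** Let Assumptions 1–4 hold, and suppose that $\ell_H=0$ or (S2) holds. Then, a.s., $\sum_k(\|d_k\|^2+\alpha_kr_k)<\infty$, and $\|z_k-p\|$ converges for all $p\in\mathcal Z_\star$ simultaneously.

*Proof.* Fix a sample path on which $\sum_k\eta_k$ converges and $\nu_k\to0$. The weights $\pi_k:=\exp(-\sum_{j=2}^{k-1}\eta_j)$ have a positive limit, so $K:=\sup_{j,k}\pi_j/\pi_k$ is finite. We claim that some $n\ge2$ satisfies
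$$\alpha_n\big(\ell+\ell_HC\sqrt{KV_n}\big)\le\kappa/8.\tag{9}$$
If $\ell_H=0$, this follows from $\alpha_k\to0$. Otherwise, note that the $\lambda$-component of $d_k$ has norm at most $\alpha_k(\max_{\mathcal D}\|G\|+\nu_k)=O(\alpha_k)$, because the projection is nonexpansive. The $u$-components of $d_k$ and $\tilde z_k$ are bounded. Hence (5) gives $\sqrt{V_k}=O(S_k)$, and (S2) gives (9).

Suppose that $k\ge n$ and $\pi_kV_k\le\pi_nV_n$. Then $V_k\le KV_n$ and $\alpha_k\le\alpha_n$, so the premise of (8) holds. Since $1+\eta_k\le e^{\eta_k}$,
$$\pi_{k+1}\big(V_{k+1}+\kappa\|d_k\|^2+2\alpha_kr_k\big)\le\pi_kV_k.\tag{10}$$
By induction, (10) holds for every $k\ge n$. Thus $V_k$ converges, and summing (10) proves the asserted summability. In particular, $d_k\to0$, so $\|z_k-z_\star\|$ converges by (5).

Apply this to each point of a countable dense subset of $\mathcal Z_\star$, discarding countably many null sets. The bound $\big|\|z_k-p\|-\|z_k-p'\|\big|\le\|p-p'\|$ extends the convergence to all $p\in\mathcal Z_\star$. ∎

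**Theorem 1.** Let Assumptions 1–4 and (S1) hold, and suppose that $\ell_H=0$ or (S2) holds. Then $z_k$ converges a.s. to a point of $\mathcal Z_\star$. In particular, $u_k$ converges a.s. to a v-SGNE of $\mathcal G_2$.

*Proof.* Fix a path on which the conclusions of Lemma 2 hold and $\nu_k\to0$. Then $(z_k)$ is bounded, $\Delta_k\to0$, and $e_k\to0$.

Since $\sum_k\|d_k\|^2<\infty$ and $\sum_k\alpha_k^2=\infty$, there is a subsequence along which $d_k/\alpha_k\to0$. Refine it so that $z_k\to p\in\mathcal Z$. Dividing (6) by $\alpha_k$ and passing to the limit gives $\langle\mathcal A(p),z-p\rangle\ge0$ for all $z\in\mathcal Z$. Hence $p\in\mathcal Z_\star$. By Lemma 2, $\|z_k-p\|$ converges, and the subsequence shows that its limit is zero. ∎

**Remark 3.** For every $c>0$, the step size
$$\alpha_k=\frac{c}{\sqrt{(k+2)\ln(k+2)}}$$
satisfies (S1). It also satisfies (S2), because $S_k=O(\sqrt k)$. Under Assumptions 1–3, it therefore achieves the aim of [1]: convergence without Lipschitz constants or adaptive rules. No power law $c(k+a)^{-s}$ satisfies both conditions, since (S1) requires $s\le1/2$ and (S2) requires $s>1/2$.

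### B. Square-summable step sizes

When (S1) fails, as it does for $c/(k+a)$, two weaker conclusions remain.

**Proposition 1.** Let Assumptions 1–4 hold and $\sum_k\alpha_k^2<\infty$. Then, a.s.:

(i) the averages $\bar z_k:=S_k^{-1}\sum_{j\le k}\alpha_jz_j$ converge to a point of $\mathcal Z_\star$;

(ii) if $F$ is strictly monotone, $u_k$ converges to the unique v-SGNE.

The proof is given in the Appendix.

## IV. Counterexamples

**Theorem 2.** Let Assumption 4 hold. In each case below, there are a noise-free game satisfying Assumptions 1–7 of [1] and an initialization for which $u_k$ does not converge to a v-SGNE.

(i) If (S1) fails, the game can have one player, a linear cost, and one affine constraint.

(ii) If (S2) fails, it can have one player, a strongly convex quadratic cost, and one convex quadratic constraint.

(iii) For any step sizes, it can have two players and one smooth constraint that is affine in each strategy but not jointly convex.

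*Proof.* In the model of [1], take horizon one, $w\equiv0$, $h(\theta)=e^{-\theta}$, $\beta=0$, and $\mathcal D^i=[-1,1]$. Let the costs and the constraint be independent of the state. A prescribed $G$ is obtained from $\bar\xi=G-h^{-1}(\gamma)$. The concentration hypothesis is trivial, and all sampling errors vanish for any batch sizes. The data below are polynomials, convex in each player's strategy, with $F$ monotone and Slater's condition satisfied. All required Lipschitz and boundedness properties hold on the compact set $\mathcal D$.

*(i)* Choose $b>0$ such that $t_k:=b\alpha_k$ satisfies $\sum_kt_k^2\le1/16$. Let $\mathbb J(u)=-bu$ and $G(u)=bu$. The only v-SGNE is $u=0$.

Use the complex coordinate $\zeta=u+\mathrm i(\lambda-1)$. Then $\mathcal Z$ contains the closed unit disc, and (3) projects the point $\tilde\zeta_k+\mathrm it_k\zeta_k$. Start from $\zeta_0=\tilde\zeta_{-1}=1/2$. We show by induction that
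$$3/8\le|\tilde\zeta_k|\le5/8,\qquad|\zeta_k|\le1,\qquad d_k=\mathrm it_k\zeta_k.\tag{11}$$

Assume (11) for all indices below $k$, and put $t_{-1}:=0$. By (5), $|\zeta_j-\tilde\zeta_j|\le t_{j-1}$ for $j\le k$. For $j<k$,
$$\tilde\zeta_{j+1}=\big(1+\mathrm i(1-\delta)t_j\big)\tilde\zeta_j+\mathrm i(1-\delta)t_j(\zeta_j-\tilde\zeta_j).$$
Since $1\le|1+\mathrm is|\le1+s^2$ for real $s$, we get $\big||\tilde\zeta_{j+1}|-|\tilde\zeta_j|\big|\le t_j^2+t_jt_{j-1}$. These increments sum to at most $1/8$, which proves the first part of (11). As every $t_j\le1/4$, both $\zeta_k$ and $\tilde\zeta_k+\mathrm it_k\zeta_k$ have modulus at most $7/8$. The projection is therefore inactive, and the induction is complete.

It follows that $\liminf_k|\zeta_k|\ge3/8$ and $\Delta_k\to0$. If $u_k\to0$, then $\lambda_k-1$ eventually has constant sign and modulus at least $1/4$. But
$$\tilde u_{k+1}-\tilde u_k=-(1-\delta)t_k(\lambda_k-1),\qquad\sum_kt_k=\infty.$$
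This makes $\tilde u_k$ unbounded, contradicting $\tilde u_k\in[-1,1]$.

*(ii)* Here $c:=\inf_k\alpha_kS_k>0$. Let $\mathbb J(u)=u^2/2$ and $G(u)=b(2u^2-1)$, where $b>0$ and $2(1-\delta)b^2c\ge1$. Start from $u_0=\tilde u_{-1}=1$ and $\lambda_0=\tilde\lambda_{-1}=b\alpha_0$.

Suppose that $|u_j|=1$ for $j\le k$. Then the $\lambda$-component of each such $d_j$ is $b\alpha_j$, so
$$\lambda_k\ge\tilde\lambda_k=b\alpha_0+(1-\delta)b\sum_{j<k}\alpha_j\ge(1-\delta)bS_k.$$
Thus $4b\alpha_k\lambda_k\ge2$. Since $|\tilde u_k|\le1$,
$$u_{k+1}=\mathrm{proj}_{[-1,1]}\big(\tilde u_k-\alpha_k(1+4b\lambda_k)u_k\big)=-u_k.$$
By induction, $u_k=(-1)^k$ for all $k$, and $\lambda_k\to\infty$.

*(iii)* Take zero costs and $G(u)=u^1u^2+1/2$, where $u^1$ and $u^2$ are the two strategies. Start from $u_0=\tilde u_{-1}=0$. Since $F=0$ and $H(0)=0$, the strategies remain at the infeasible point $0$. ∎

The step sizes $c/(k+a)$ and $c/\sqrt{k+a}$ recommended in [1, Remark 3] fall under (i) and (ii), respectively. The games in these two cases also satisfy Assumptions 1–3. The step-size conditions of Theorem 1 are therefore necessary as well as sufficient, both for the affine class and for the full class of Assumption 2.

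## V. Conclusion

This paper showed that the convergence theorem of [1] does not hold as stated and proved a corrected version from one pathwise energy inequality. Under Assumptions 1–4, conditions (S1) and (S2) characterize the step sizes that work for every game and initialization. Condition (S2) keeps the multipliers bounded and is unnecessary for affine constraints, while (S1) produces an equilibrium cluster point. We have not settled whether the Lipschitz assumption on the constraint gradients can be removed.

## Appendix

### Proof of Lemma 1

Let $\rho:=\alpha_k/\alpha_{k-1}\in(0,1]$. Take (6) at step $k$ with $z=z_\star$, and add $\rho$ times (6) at step $k-1$ with $z=z_{k+1}$. After doubling, this gives
$$2\langle d_k,z_{k+1}-z_\star\rangle+2\alpha_k\langle a_k,z_k-z_\star\rangle\le2\rho\langle d_{k-1},\Delta_k\rangle-2\alpha_k\langle a_k-a_{k-1},\Delta_k\rangle.\tag{12}$$
We treat the four terms in order.

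Expanding $\tilde z_{k+1}=\tilde z_k+(1-\delta)d_k$ shows that, for any $z$,
$$2\langle d_k,z_{k+1}-z\rangle=\frac{\|\tilde z_{k+1}-z\|^2-\|\tilde z_k-z\|^2}{1-\delta}+(1+\delta)\|d_k\|^2.\tag{13}$$

The second term of (12) equals $2\alpha_kr_k+2\alpha_k\langle e_k,z_k-z_\star\rangle$.

For the third, (5) and the identity $\delta-4\kappa=\max\{0,1-2\delta\}$ give
$$2\rho\langle d_{k-1},\Delta_k\rangle\le\rho\big(\|d_k\|^2+(1-2\delta)\|d_{k-1}\|^2\big)\le\|d_k\|^2+(\delta-4\kappa)\|d_{k-1}\|^2.$$

For the fourth, put $q:=\|d_k\|^2+\|d_{k-1}\|^2+\|d_{k-2}\|^2$, so that $\|\Delta_k\|,\|\Delta_{k-1}\|\le\sqrt{2q}$. Under the premise of (8), the bounds (2), (4), and (7) give
$$\alpha_k\|a_k-a_{k-1}\|\le\frac\kappa8\sqrt{2q}+\alpha_kC(\nu_k+\nu_{k-1})\sqrt{V_k}.$$
By Young's inequality,
$$2\alpha_k\|a_k-a_{k-1}\|\,\|\Delta_k\|\le\kappa q+\frac{4C^2\alpha_k^2}{\kappa}(\nu_k+\nu_{k-1})^2V_k.$$

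Substituting these four expressions into (12) yields the conclusion of (8), with
$$\eta_k:=-\frac{2\alpha_k\langle e_k,z_k-z_\star\rangle}{V_k}+\frac{4C^2\alpha_k^2}{\kappa}(\nu_k+\nu_{k-1})^2.$$

It remains to show that $\sum_k\eta_k$ converges. Since $z_k$ and $V_k$ are $\mathcal F_k$-measurable, the first term of $\eta_k$ is a martingale difference. By (4) and (7), its modulus is at most $2\alpha_0C^2\nu_k$. A series of martingale differences with summable second moments converges a.s. [12, Section 4.4]. The second term is nonnegative and has summable expectations by (4), so its series also converges a.s. ∎

### Proof of Proposition 1

For $k>n$ we have $\alpha_kS_k\le\alpha_kS_n+\sum_{j>n}\alpha_j^2$. Letting $k\to\infty$ and then $n\to\infty$ gives (S2). Fix a path on which the conclusions of Lemma 2 hold and $\nu_k\to0$. Then $(z_k)$ is bounded, $\Delta_k\to0$, and $e_k\to0$.

*(i)* We follow the classical averaging argument of [13]. For $z\in\mathcal Z$, (6) and (13) give
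$$2(1-\delta)\alpha_k\langle a_k,z_{k+1}-z\rangle\le\|\tilde z_k-z\|^2-\|\tilde z_{k+1}-z\|^2.$$
By monotonicity, $\langle a_k,z_{k+1}-z\rangle\ge\langle\mathcal A(z),z_k-z\rangle+o(1)$. Sum these inequalities and divide by $S_k\to\infty$. Every cluster point $p$ of $(\bar z_k)$ then satisfies $\langle\mathcal A(z),p-z\rangle\le0$ for all $z\in\mathcal Z$. Taking $z=p+t(y-p)$ with $y\in\mathcal Z$, dividing by $t$, and letting $t\downarrow0$ shows that $p\in\mathcal Z_\star$.

If $p$ and $p'$ are two cluster points, then $\|z_k-p\|^2-\|z_k-p'\|^2$ converges by Lemma 2. Hence $\langle z_k,p-p'\rangle$ converges, and so does $\langle\bar z_k,p-p'\rangle$. This gives $\langle p,p-p'\rangle=\langle p',p-p'\rangle$, so $p=p'$.

*(ii)* Nonexpansiveness gives $\|d_k\|\le\alpha_k\|a_k\|=O(\alpha_k)$. By (2) and (5), $|r_{k+1}-r_k|=O(\alpha_{k-1})$, and therefore
$$|r_{k+1}^2-r_k^2|=O\big(\alpha_{k-1}r_k+\alpha_{k-1}^2\big).$$
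The right-hand side is summable, because $\sum_k\alpha_kr_k<\infty$, the sequence $(r_k)$ is bounded, and $\sum_k(\alpha_{k-1}-\alpha_k)<\infty$. Thus $r_k$ converges. Its limit is zero, since $\sum_k\alpha_kr_k<\infty$ while $S_k\to\infty$.

By (1), every cluster point $u$ of $(u_k)$ satisfies $\langle F(u)-F(u_\star),u-u_\star\rangle=0$. Strict monotonicity gives $u=u_\star$. ∎
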